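\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}\newcommand{\EE}{\mathbb E}
\newcommand{\OO}{\mathbb O}\newcommand{\TT}{\mathbb T}
\newcommand{\cL}{\mathcal L}\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}\newcommand{\one}{\mathbf 1}
\newcommand{\oH}{\overline H}
\DeclareMathOperator{\poly}{poly}
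\DeclareMathOperator{\esc}{esc}
\DeclareMathOperator{\sz}{size}

\title{\bf A Short Proof for Learning-to-Communicate with\\
Quasi-Classical Information Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, You and Zhang proved that learning-to-communicate (LTC) problems with quasi-classical information structures reduce to decentralized POMDPs with strategy-independent common-information-based beliefs. They deduced quasi-polynomial planning and learning guarantees for eight sharing protocols. We give a short, self-contained proof of both guarantees. We approximate the physical system once by a system with finite memory, and then solve the decentralized problem in that system exactly. No protocol needs its own belief computation. The approximation rests on a filter stability bound, which we prove by an elementary induction on level sets. As a by-product, the dependence of the exponent on the observability constant $\gamma$ improves from $\gamma^{-4}$ to $\gamma^{-2}$.
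\end{abstract}

\section{Introduction}

In learning-to-communicate (LTC) \cite{Foerster}, agents with partial observations optimize their actions together with what they tell each other. Liu, You and Zhang \cite{LYZ} formalized the problem with tools from decentralized control. Their main result is a planning theorem, with a companion learning theorem, for problems whose baseline information structure is \emph{quasi-classical} (QC) \cite[\S IV-D, \S IV-E]{LYZ}.

Their proof passes through three auxiliary decentralized POMDPs (Dec-POMDPs) and tracks who influences whom in each. It then constructs approximate beliefs for six types of protocol, once for planning and again for learning. It also imports three substantial results: the belief contraction theorem of \cite{GMRplan}, the exploration guarantee of \cite{GMRlearn}, and the model estimation analysis of \cite{LZ}. We prove both theorems without any of these. The only outside result we use beyond elementary inequalities is Hoeffding's bound.

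\paragraph{Contributions.}
(i) We derive the strategy independence of common-information-based beliefs (SI-CIBs) from one cancellation in Bayes' rule. There is no need to show that communication preserves quasi-classicality.
(ii) We prove belief contraction by a half-page induction, at the rate $\sqrt{1-\gamma^2}$ per step.
(iii) We truncate the memory of the \emph{system} rather than that of the beliefs. Bounded delay then gives the beliefs exactly finite memory, for all the protocols at once.
(iv) We use a single one-sided comparison inequality both to bound the planning error and to analyze exploration.

\subsection{Related Work}

\paragraph{Information sharing and information structures.}
Prescriptions and the common-information approach are from \cite{NMT}, and the SI-CIB condition is from \cite{NGLB}. Recomputing the actions of one's predecessors in a QC team goes back to \cite{HC}. The Dec-POMDP we use is the last of the three in \cite{LYZ}. Approximate common-information models, their error bound, and the three tractable one-step structures are from \cite{LZ,LYZ}; we include short proofs. A linear-quadratic analogue of LTC is studied in \cite{YZ}.

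\paragraph{Filter stability.}
Observability was introduced in \cite{EKM}. Golowich, Moitra and Rohatgi \cite{GMRplan} showed that a memory of order $\gamma^{-4}\log(S/\epsilon)$, or $\gamma^{-2}\log^2(S/\epsilon)$, gives belief error $\epsilon$ on $S$ states, and that the factor $\gamma^{-2}$ is necessary. Lemma~\ref{lem:forget} gives $\gamma^{-2}\log(S/\epsilon)$. Its proof borrows two ideas. The use of level sets with a concave square-root potential comes from Markov chain mixing \cite{LS,MP,Mon}. Conditioning the initial state on the terminal one is standard in filtering \cite{CLvH,KM}. Dobson, Jog and Shiu \cite{DJS} recently obtained an exponent of order $\gamma^{-2}\log(H/\epsilon)$ for single-agent planning with horizon $H$. They avoid filter stability by keeping a summary that depends on the whole history, whereas our argument needs a finite window.

\paragraph{Learning under partial observability.}
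Approximating a POMDP by an MDP on windows, and exploring by repeatedly computing barycentric spanners \cite{AK} in an estimate of that MDP, are the ideas of the BaSeCAMP algorithm \cite{GMRlearn}. Our exploration procedure is a variant of it with a shorter analysis. Spanners that tolerate errors also appear in \cite{MBFR}. We treat unknown communication costs optimistically, as in \cite{BT}.

\section{Preliminaries}

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the $\ell_1$ norm, $\one_s$ for the indicator of $s$, and $t_+=\max(t,0)$. We say that $X$ \emph{determines} $Y$ if $Y$ is one fixed function of $X$ on all histories, whatever actions are taken. Hoeffding's inequality \cite{Hoe} states that the average of $N$ independent variables with values in an interval of length $\ell$ deviates from its mean by more than $t$ with probability at most $2e^{-2Nt^2/\ell^2}$.

\subsection{Learning-to-Communicate Formulation}

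We recall the model of \cite{LYZ}. An LTC problem $\cL$ has $n$ agents, a finite state space $\cS$ and a random initial state $s_1$. Each round $h\in[H]$ has three stages.
\begin{enumerate}
\item A joint observation $o_h\sim\OO_h(\cdot\mid s_h)$ is drawn. The \emph{baseline} protocol adds $z^b_h=\chi_h(p_{(h-1)^+},a_{h-1},o_h)$ to the common information, which becomes $c_{h^-}$. The private information of agent $i$ becomes $p_{i,h^-}=\xi_{i,h}(p_{i,(h-1)^+},a_{i,h-1},o_{i,h})$.
\item Agent $i$ picks a communication action $m_{i,h}$ and publishes $z^a_{i,h}=\phi_{i,h}(p_{i,h^-},m_{i,h})$, which contains $m_{i,h}$. Now $c_{h^+}=c_{h^-}\cup z_h^a$ and $p_{i,h^+}=p_{i,h^-}\setminus z^a_{i,h}$. The team pays $\kappa_h=\cK_h(z^a_h)\in[0,1]$.
\item Agent $i$ picks a control action $a_{i,h}$. The team earns $r_h=\cR_h(s_h,a_h)\in[0,1]$, and $s_{h+1}\sim\TT_h(\cdot\mid s_h,a_h)$.
\end{enumerate}
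The information of agent $i$ is the set of variables $\tau_{i,h^\pm}=c_{h^\pm}\cup p_{i,h^\pm}$. It grows with time and contains $o_{i,h}$. The baseline maps select variables regardless of their values. Thus, if $\tau^\circ_{i,h}$ is her information when stage 2 is omitted,
\begin{equation}\label{eq:base}
\tau_{i,h^-}=\tau^\circ_{i,h}\cup z^a_{1:h-1},\qquad
\tau_{i,h^+}=\tau^\circ_{i,h}\cup z^a_{1:h}.
\end{equation}
A \emph{strategy} $g$ chooses $m_{i,h}$ from $\tau_{i,h^-}$ and $a_{i,h}$ from $\tau_{i,h^+}$. It is \emph{$\epsilon$-team-optimal} if $J(g)=\EE^g\sum_h(r_h-\kappa_h)$ is within $\epsilon$ of the maximum. Put $S=|\cS|$. Let $O,A,M,P$ bound the numbers of values of $o_h,a_h,m_h,p_{h^\pm}$, respectively.

\subsection{Information Structures of LTC}

Omit stage 2. Then $(i,h)$ \emph{influences} $(j,h')$ if, from some state $s_h$ and with the noise held fixed, a change of $a_{i,h}$ can change $\tau^\circ_{j,h'}$. The problem is \emph{QC} if $\tau^\circ_{j,h'}$ determines $\tau^\circ_{i,h}$ whenever this happens.

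\section{Structural Assumptions}

Throughout, $\cL$ is QC and satisfies the following conditions. In order, they are Assumptions III.1, III.4, III.5, III.7 and II.2 of \cite{LYZ}.

\begin{assumption}\label{ass}
For all rounds $h$ and agents $i$:
\begin{enumerate}[(a)]
\item $\|\OO_h^\top(b-b')\|\ge\gamma\|b-b'\|$ for all distributions $b,b'$ on $\cS$, where $\gamma\in(0,1]$.
\item Strategies choose $m_{i,h}$ from $c_{h^-}$ alone.
\item If $\TT_h$ does not depend on $a_{i,h}$, then $a_{i,h}$ is in nobody's later information.
\item Distinct laws of $s_h$ give distinct laws of the other agents' observations $o_{-i,h}$.
\item If an observation or action of agent $i$ from before round $h$ is determined by $\tau_{j,h^\pm}$ for some $j\ne i$, then it is determined by $c_{h^\pm}$.
\end{enumerate}
\end{assumption}

\section{Solving QC LTC Problems}\label{sec:main}

This section states the steps of the argument, and \S\ref{app:proofs} proves them. The eight examples of \cite{LYZ} are listed in \S\ref{app:ex}. Each has a sharing delay $d$ and falls under one of three cases: turn-based (T), nested (N) or factorized (F).

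\subsection{An Equivalent Dec-POMDP}

\begin{lemma}\label{lem:E}
There are sets $E_h\subseteq[n]$, for $h<H$, such that
\begin{enumerate}[(i)]
\item if $i\in E_h$, then $c_{(h+1)^-}$ determines $\tau_{i,h^+}$;
\item if $i\notin E_h$, then $a_{i,h}$ enters neither $\TT_h$ nor anyone's later information.
\end{enumerate}
\end{lemma}

Fix any such sets, put $E_H=\emptyset$, and let $u_h=(a_{i,h})_{i\in E_h}$. The Dec-POMDP $\cD'$ splits each round in two and publishes $u_h$ after round $h$. It has $\oH=2H$ steps $k$, whose common information, private information and payoff are
\[
(c_k,\ p_k,\ \bar r_k)=
\begin{cases}
\big((c_{h^-},u_{1:h-1}),\ p_{h^-},\ -\kappa_h\big)&k=2h-1,\\
\big((c_{h^+},u_{1:h-1}),\ p_{h^+},\ r_h\big)&k=2h.
\end{cases}
\]
Thus $c_k=z_{1:k}$, with increments $z_{2h-1}=(z^b_h,u_{h-1})$, $z_{2h}=z^a_h$ and $z_{\oH+1}=\emptyset$. A strategy of $\cD'$ maps $c_k$ to a \emph{prescription} $\sigma_k$. At odd steps this is $m_h$. At even steps it is a tuple of maps $p_{i,k}\mapsto a_{i,h}$.

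The increment $z_{k+1}$ displays the \emph{public action} of step $k$, namely $m_h$ or $u_h$. Let $y_k=(s_h,p_k)$. Let $\Lambda_k^z(y,y')$ be the probability that $(y_{k+1},z_{k+1})=(y',z)$ when $y_k=y$ and the public action displayed in $z$ is forced. By (ii), this matrix does not depend on the remaining actions.

\begin{proposition}[Equivalence and SI-CIBs]\label{prop:SI}
Every strategy of $\cL$ is a strategy of $\cD'$, and every strategy of $\cD'$ can be executed in $\cL$ with the same trajectories. The law $b_k(c_k)$ of $y_k$ given $c_k$ is the same under all strategies that reach $c_k$. As a row vector, it satisfies
\begin{equation}\label{eq:filter}
b_{k+1}(c_k,z)\ \propto\ b_k(c_k)\,\Lambda_k^z .
\end{equation}
\end{proposition}

\begin{definition}[Approximate common-information model \cite{LZ,LYZ}]\label{def:model}
A \emph{model} $\cM$ consists of compressions $c_k\mapsto\hat c_k\in\hat\cC_k$ such that $\hat c_{k+1}$ is a function of $(\hat c_k,z_{k+1})$, laws $\PP^\cM_k(\cdot\mid\hat c_k,\sigma_k)$ for $z_{k+1}$, and payoffs $\cR_k^\cM(\hat c_k,\sigma_k)\in[-1,1]$. It is \emph{$(\epsilon_r,\epsilon_z)$-accurate} if, for all $k$ and all strategies $g$,\footnote{Here $\sigma_k=g_k(c_k)$ may vary with $c_k$. This is how the quantifier over prescriptions is used in the proof in \cite{LYZ}.}
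\[
\EE^g\big|\EE[\bar r_k\mid c_k,\sigma_k]-\cR_k^\cM(\hat c_k,\sigma_k)\big|\le\epsilon_r,\qquad
\EE^g\big\|\PP(z_{k+1}=\cdot\mid c_k,\sigma_k)-\PP^\cM_k(\cdot\mid\hat c_k,\sigma_k)\big\|\le\epsilon_z .
\]
A model is an MDP with states $\hat c_k$ and actions $\sigma_k$. It is \emph{tractable} if, in backward induction for this MDP, each maximization at an even step takes polynomial time.
\end{definition}

\subsection{Belief Contraction}

Let $x_h=(o_t,a_t)_{t<h}$ be the full history. A \emph{policy} $\pi$ is any centralized, possibly randomized, rule for choosing $a_h$ from $(x_h,o_h)$. Every strategy induces a policy. Fix $L\ge1$ and define the \emph{window} $w_h=(o_t,u_t)_{\max(1,h-L)\le t<h}$.

For $h>L$, let $\beta^\nu(w_h)$ be the posterior of $s_h$ obtained by running the Bayes filter along $w_h$ from the prior $s_{h-L}\sim\nu$. It is arbitrary if $w_h$ is impossible under $\nu$. We write $\beta^s$ when $\nu=\one_s$.

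\begin{lemma}\label{lem:forget}
Let $\rho=\sqrt{1-\gamma^2}$. If the system is started from $s_{h-L}=s$ and run under any policy, then
\[
\EE\big\|\beta^s(w_h)-\beta^\nu(w_h)\big\|\le\rho^L\big/\sqrt{\nu(s)} .
\]
\end{lemma}

\subsection{Window Systems}

A \emph{window system} keeps the protocol and the costs of $\cL$, but draws $o_h$ from a kernel $\hat\OO_h(\cdot\mid w_h)$ and pays a real reward $r_h=\hat\cR_h(w_h,o_h,a_h)$. Its state is $(w_h,o_h)$. We write $\hat\PP,\hat\EE,\hat J$ for its laws, expectations and values, and put
\[
\sz(L)=nSHP\,(OAM)^{L+d}.
\]

\begin{lemma}[Exact solution]\label{lem:exact}
Consider a window system with a protocol from \S\ref{app:ex}, in case (T), (N) or (F). It has a tractable model with zero errors. This model, and an optimal strategy, can be computed in time $\poly(\sz(L))$.
\end{lemma}

We next compare a window system with $\cL$. A learner may have failed to explore some states, so we allow exceptional sets $U_t\subseteq\cS$. For planning they will be empty. Define
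\[
G_h=\{s_t\notin U_t\text{ for all }t\le h-L\},\qquad
\esc(\pi)=\PP^\pi(s_t\in U_t\text{ for some }t\le H).
\]
Let $\beta_h^\star$ be the law of $s_h$ given $(x_h,s_{1:h-L})$. For $h>L$ it equals $\beta^{s_{h-L}}(w_h)$. For $h\le L$ it is the true posterior, a function of $w_h$.

\begin{definition}
A window system is \emph{$\zeta$-faithful outside $U$} if there are distributions $\beta_h(\cdot\mid w)$ on $\cS$ such that, for all $h$, $w$ and $\pi$,
\begin{gather}
\big\|\hat\OO_h(\cdot\mid w)-\OO_h^\top\beta_h(\cdot\mid w)\big\|\le\zeta,\label{eq:f1}\\
\sum_o\max_a\Big|\hat\OO_h(o\mid w)\hat\cR_h(w,o,a)-\sum_s\beta_h(s\mid w)\OO_h(o\mid s)\cR_h(s,a)\Big|\le\zeta,\label{eq:f2}\\
\EE^\pi\big[\one_{G_h}\,\|\beta_h^\star-\beta_h(\cdot\mid w_h)\|\big]\le\zeta.\label{eq:f3}
\end{gather}
\end{definition}

\begin{lemma}[Comparison]\label{lem:compare}
For such a system let $Q_h^\pi(x,s)=\hat\PP^\pi(x_h=x)\,\beta_h(s\mid w)$, where $w$ is the window of $x$. Then
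\begin{equation}\label{eq:dom}
\sum_{x,s}\big(\PP^\pi(x_h=x,\ s_h=s,\ G_h)-Q_h^\pi(x,s)\big)_+\le2H\zeta .
\end{equation}
Put $\Delta=2\max_\pi\esc(\pi)+5H\zeta$. Under every policy, the laws of $(x_h,o_h)$ in the two systems are within $\Delta$ in $\ell_1$, and so are these laws weighted by the reward $r_h$. Hence $|J(g)-\hat J(g)|\le2H\Delta$ for all strategies $g$ and all cost functions with values in $[0,1]$.
\end{lemma}

\subsection{Planning with Finite-Time Complexity}

\begin{theorem}[Planning]\label{thm:plan}
Let $\cL$ be a QC LTC problem satisfying Assumption~\ref{ass}.
\begin{enumerate}[(I)]
\item $\cD'$ has SI-CIBs, and each $\epsilon$-team-optimal strategy of $\cD'$ converts into one of $\cL$.
\item Given a tractable $(\epsilon_r,\epsilon_z)$-accurate model of $\cD'$, backward induction finds a $(2\oH\epsilon_r+\oH^2\epsilon_z)$-team-optimal strategy of $\cL$ in time $\max_k|\hat\cC_k|\cdot\poly(S,O,A,M,P,H)$.
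\item Let $\cL$ be one of the examples in \S\ref{app:ex}, and let $\epsilon\in(0,1)$. One can build a model for which (II) yields an $\epsilon$-team-optimal strategy. The total time is $\poly(\sz(L))$, where $L=\lceil2\gamma^{-2}\log(80H^3\sqrt S/\epsilon)\rceil$.
\end{enumerate}
\end{theorem}

In (II), $O$ enters only through the time allowed for the one-step problems, as it does in \cite{LYZ}.

\subsection{Learning with Finite-Time and Sample Complexities}

The learner knows the alphabets, $S$, $\gamma$, the protocol and the case that applies. It does not know the initial law, $\TT$, $\OO$, $\cR$ or $\cK$. As in \cite{LYZ}, training is centralized: the learner may run any policy, and it sees the observations, rewards and costs.

\begin{proposition}[Exploration]\label{prop:explore}
Let $\cL$ be an example in case (T) or (N). Let $\zeta,\delta\in(0,1)$ and $L=\lceil\gamma^{-2}\log(8H^2S^2/\zeta^3)\rceil$. With $\poly(\sz(L),1/\zeta,1/\gamma,\log(1/\delta))$ time and episodes, one can compute $HS+1$ window systems of the same case. With probability at least $1-\delta$, one of them is $\zeta$-faithful outside sets $U$ for which $\max_\pi\esc(\pi)\le9H^2S^2\zeta$.
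\end{proposition}

\begin{theorem}[Learning]\label{thm:learn}
Let $\cL$ be a QC LTC problem satisfying Assumption~\ref{ass}, and let $\epsilon,\delta\in(0,1)$.
\begin{enumerate}[(I)]
\item Given any compressions with their update rules, one can learn models $\cM_1,\dots,\cM_K$ of $\cD'$ over them. If these are tractable, one obtains with probability at least $1-\delta$ an $\epsilon_0$-team-optimal strategy of $\cL$, where
\[
\epsilon_0=\min_j\big(2\oH\epsilon_r(\cM_j)+\oH^2\epsilon_z(\cM_j)\big)+\epsilon/2 .
\]
The time and sample complexities are polynomial in $1/\epsilon$, $1/\gamma$, $\log(1/\delta)$ and the parameters of the models. As in \cite{LYZ}, these include $(OAM)^{\hat L}$, where $\hat L$ is the memory length of the compressions.
\item If $\cL$ is one of the examples in \S\ref{app:ex}, then an $\epsilon$-team-optimal strategy can be learned with probability at least $1-\delta$. This takes $\poly(\sz(L),1/\epsilon,1/\gamma,\log(1/\delta))$ time and episodes, where $L\le C\gamma^{-2}\log(2SH/\epsilon)$ for a universal constant $C$.
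\end{enumerate}
\end{theorem}

\begin{remark}
For constant $\gamma$ and polylogarithmic $d$, the bounds for the examples are quasi-polynomial. The appendix of \cite{LYZ} displays the memory length as $C\gamma^{-4}\log(S/\epsilon)$, with no $H$ in the logarithm. In its planning proof that $\epsilon$ is the model accuracy $\epsilon_r=\epsilon_z$, so an $\epsilon$-team-optimal strategy needs $C\gamma^{-4}\log(SH/\epsilon)$. Its learning proof takes $C\gamma^{-4}\log(SHO/(\epsilon\gamma))$. Our bounds keep $H$ in the logarithm and improve on these last two lengths.
\end{remark}

\section{Concluding Remarks}

Each hypothesis has a separate role in the proof. Quasi-classicality makes the strategy cancel from Bayes' rule. Observability makes the system close to one with finite memory, and lets a learner cover hidden states by covering observation laws. Bounded delay passes finite memory on to the common-information-based beliefs. The cases (T), (N) and (F) serve only to make the one-step team problem easy.

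\appendix
\bigskip
\centerline{\Large\bf Appendices}

\section{Examples of QC LTC Problems}\label{app:ex}

The table lists the examples of \cite[\S A]{LYZ}. Each agent privately keeps her unshared observations and, in Examples 6 and 8, the action that awaits publication. We set $d=1$ in Examples 1, 3, 5 and 6.
\begin{center}
\begin{tabular}{clll}
\hline
Example & Baseline sharing in round $h$ & $E_h$ & Case\\
\hline
1 & $o_{h-1},\ a_{h-1}$ & $[n]$ & (T), (N) or (F)\\
2 & $o_{1,h},\ a_{1,h-1},\ o_{-1,h-d}$ & $\{1\}$ & (T)\\
3 & $o_{1,h},\ o_{2,h-1},\ a_{h-1}$ \ ($n=2$) & $[n]$ & (N)\\
4 & $o_{h-d}$ & $\emptyset$ & (T)\\
5 & $o_{h-1}$ & $[n]$ & (T), (N) or (F)\\
6 & $o_{h-1},\ a_{h-2}$ & $[n]$ & (T) or (F)\\
7 & $o_{1,h},\ o_{-1,h-d}$ & $\{1\}$ & (T)\\
8 & $o_{1,h},\ a_{1,h-2},\ o_{-1,h-d}$ & $\{1\}$ & (T)\\
\hline
\end{tabular}
\end{center}
Only agents in $E_h$ control the state or have their actions recorded. In Examples 1, 5 and 6 under (T), $E_h$ consists instead of one designated controller. The cases, which are part of the definition of the examples in \cite{LYZ}, are as follows.
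\begin{itemize}
\item[(T)] $|E_h|\le1$, and the reward is a sum of terms that each involve the action of only one agent.
\item[(N)] Given $c_{h^+}$, the private information $p_{i,h^+}$ determines $p_{j,h^+}$ for $j<i$. In Example 3 this is automatic. In Examples 1 and 5 it follows from the requirement that $o_{j,h}$ be a function of $o_{i,h}$ on all possible joint observations.
\item[(F)] The system consists of $n$ independent subsystems, and agent $i$ observes and controls the $i$th. Rewards and costs are sums of local terms.
\end{itemize}
We use two facts that can be read from the table. First, properties (i) and (ii) of Lemma~\ref{lem:E} hold, with (i) given by the inclusion $\tau_{i,h^+}\subseteq c_{(h+1)^-}$. They therefore hold in every window system too. Second,
\begin{equation}\label{eq:delay}
o_h\subseteq c_{(h+d)^-}.
\end{equation}
Each agent privately holds at most $d$ observations and one action, so $P$ is polynomial for constant $d$, as in \cite{LYZ}. Explicitly, $P\le(2^nO)^d\,2^nA\le O^{2d+1}A$ when every agent has at least two observations.

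\section{Deferred Details of \S\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:E}}

Let $E_h$ consist of the agents on whose action $\TT_h$ depends. Property (ii) is Assumption~\ref{ass}(c).

Let $i\in E_h$. From some state, a change of $a_{i,h}$ changes the law of $s_{h+1}$, and by (d) it changes the law of $o_{-i,h+1}$. So $(i,h)$ influences $(j,h+1)$ for some $j\ne i$. By quasi-classicality and \eqref{eq:base}, each variable in $\tau^\circ_{i,h}$ is determined by $\tau_{j,(h+1)^-}$. It also belongs to $\tau_{i,(h+1)^-}$. One of $i,j$ is not its owner, so by (e) it is determined by $c_{(h+1)^-}$. The rest of $\tau_{i,h^+}$ is $z^a_{1:h}$, which is common. \qed

\subsection{Proof of Proposition \ref{prop:SI}}

The only extra information in $\cD'$ is the sequence $u$, which a strategy is free to ignore. Conversely, fix a strategy of $\cD'$. For $i\in E_h$, the action $a_{i,h}$ is a known function of $(\tau_{i,h^+},u_{1:h-1})$. By (i) and induction on $h$, every agent of $\cL$ can compute $u_h$ from $c_{(h+1)^-}$. This takes at most $n$ evaluations of the strategy per round.

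For the beliefs we use induction on $k$. The law of $(y_1,c_1)$ involves no strategy. Under a strategy $g$,
\[
\PP^g(y_{k+1}=y',z_{k+1}=z\mid c_k)=\sum_y b_k(c_k)(y)\,\Lambda_k^z(y,y')\,I_g(y),
\]
where $I_g(y)\in\{0,1\}$ indicates that $g$ plays, at $(c_k,y)$, the public action displayed in $z$. At odd steps $I_g$ does not depend on $y$, by Assumption~\ref{ass}(b). At step $2h$ it depends only on $(p_{i,k})_{i\in E_h}$. By (i), the pair $(c_k,z)$ fixes this tuple on all terms with $b_k(c_k)(y)\Lambda_k^z(y,y')>0$. In both cases $I_g$ is a constant factor, and it equals $1$ if $g$ reaches $(c_k,z)$. Normalizing gives \eqref{eq:filter}. \qed

\subsection{Proof of Lemma \ref{lem:forget}}

Shift time so that $h=L+1$. Let $s_1\sim\nu$ and $x=x_{L+1}$. For $f:\cS\to[0,1]$ with $q=\EE f(s_1)$, we claim that
\begin{equation}\label{eq:claim}
D_L(f):=\EE\Big|\EE[f(s_1)\mid x,s_{L+1}]-\EE[f(s_1)\mid x]\Big|\le\rho^L\sqrt{q(1-q)} .
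\end{equation}
The lemma follows by taking $f=\one_s$, because
\[
D_L(\one_s)=\sum_{x,s'}\big|\PP(s_1=s,x,s_{L+1}=s')-\PP(s_1=s,x)\,\PP(s_{L+1}=s'\mid x)\big|
=\nu(s)\,\EE\big[\|\beta^s-\beta^\nu\|\,\big|\,s_1=s\big].
\]

We prove \eqref{eq:claim} by induction on $L$, for all priors, policies and starting times at once. For $L=0$ we have $\EE|f-q|\le\sqrt{\operatorname{Var}f}\le\sqrt{q(1-q)}$.

Let $L\ge1$. The left side of \eqref{eq:claim} is convex in $f$, the right side is concave, and $f=\int_0^1\one_{\{f>t\}}\,dt$. By Jensen's inequality we may assume that $f$ is the indicator of a set $I$. We may also assume $0<q<1$, since otherwise $D_L(f)=0$.

Let $\lambda_1$ and $\lambda_0$ be the laws of $o_1$ given $s_1\in I$ and given $s_1\notin I$. The two conditional laws of $s_1$ have disjoint supports, so $\|\lambda_1-\lambda_0\|\ge2\gamma$. Put $\alpha=\sum_o\sqrt{\lambda_0(o)\lambda_1(o)}$. By Cauchy--Schwarz,
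\[
4\gamma^2\le\Big(\sum_o\big|\sqrt{\lambda_1}-\sqrt{\lambda_0}\big|\big(\sqrt{\lambda_1}+\sqrt{\lambda_0}\big)\Big)^2\le(2-2\alpha)(2+2\alpha),
\]
so $\alpha\le\rho$. The posterior $q'=\PP(s_1\in I\mid o_1)$ therefore satisfies
\begin{equation}\label{eq:step}
\EE\sqrt{q'(1-q')}=\sum_o\sqrt{q\lambda_1(o)\,(1-q)\lambda_0(o)}\le\rho\sqrt{q(1-q)} .
\end{equation}

Now condition on $(o_1,a_1)$ and put $f'(s)=\PP(s_1\in I\mid o_1,a_1,s_2=s)$. The conditional mean of $f'(s_2)$ is $q'$, since $a_1$ is independent of $s_1$ given $o_1$. Given $(o_1,a_1,s_2)$, the future is independent of $s_1$. Hence $f(s_1)$ can be replaced by $f'(s_2)$ in both conditional expectations in \eqref{eq:claim}. The induction hypothesis gives $D_L(f)\le\rho^{L-1}\,\EE\sqrt{q'(1-q')}$, and \eqref{eq:step} completes the step. \qed

\subsection{Proof of Lemma \ref{lem:exact}}

Proposition~\ref{prop:SI} uses only (i), (ii) and Assumption~\ref{ass}(b). It thus applies to the window system, with $y_k=(w_h,o_h,p_k)$.

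\paragraph{The model.}
For $k\le2d$ keep $\hat c_k=c_k$. For $k>2d$ let $j=k-2d$. The variable $y_j$ is a function of the observations and public actions up to round $h-d$, so by \eqref{eq:delay} it is determined by $c_k$. Define
\[
\hat c_k=(y_j,z_{j+1},\dots,z_k).
\]
Unrolling \eqref{eq:filter} expresses $b_k(c_k)$ as a sum over paths $y_{1:k}$. All paths of positive weight pass through the same $y_j$. Hence
\[
b_k(c_k)\ \propto\ \one_{y_j}\Lambda_j^{z_{j+1}}\cdots\Lambda_{k-1}^{z_k},
\]
which depends only on $\hat c_k$. This belief and $\sigma_k$ give the exact mean payoff and the exact law of $z_{k+1}$. If $\hat c_k$ has zero likelihood, use a point mass at any compatible $y_k$; in case (F), do this agent by agent.

The compression can be updated. Indeed, $y_{j+1}$ is a function of $y_j$, of $z_{j+1}$ and, for even $j$, of $o_{j/2+1}$. By \eqref{eq:delay}, that observation appears in $z_{j+1:k+1}$. Finally, $\hat c_k$ is generated by $y_j$ and $d$ rounds of observations and actions. So $|\hat\cC_k|\le P(OAM)^{L+d+1}$, and all the beliefs can be tabulated in time $\poly(\sz(L))$.

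\paragraph{Tractability.}
At an even step, backward induction maximizes $\sum_p\Psi(p,\sigma_1(p_1),\dots,\sigma_n(p_n))$ over the agents' maps $\sigma_i$. Here $\Psi(p,a)$ is the probability of $p$ given $\hat c_k$, multiplied by the conditional mean of the reward plus the continuation value under action $a$.

In case (T), the continuation value involves the action of at most one agent, so $\Psi=\sum_i\Psi_i(p,a_i)$. Choose $\sigma_i(p_i)$ to maximize $\sum_{p_{-i}}\Psi_i(p,a_i)$.

In case (N), evaluate
\[
\sum_{p_1}\max_{a_1}\ \sum_{p_2}\max_{a_2}\ \cdots\ \sum_{p_n}\max_{a_n}\ \Psi(p,a).
\]
This is the optimum when $a_i$ may depend on $p_{1:i}$. Since $p_i$ determines $p_{1:i}$, a prescription attains it.

In case (F), the matrices $\Lambda_k^z$ are tensor products over the agents, and hence so are the beliefs. The model is then a product of $n$ independent MDPs with additive payoffs. These are solved separately, and each has one agent, so it falls under (T). \qed

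\subsection{Proof of Lemma \ref{lem:compare}}

Call $\sum(\mu-\mu')_+$ the \emph{excess} of a measure $\mu$ over $\mu'$. It obeys the triangle inequality, and it does not increase when a stochastic kernel is applied to both measures. Let $e_h$ be the excess of $\PP^\pi(x_h=\cdot,G_h)$ over $\hat\PP^\pi(x_h=\cdot)$, so $e_1=0$.

By \eqref{eq:f3}, the measure $\PP^\pi(x,s,G_h)$ is within $\zeta$ of $\PP^\pi(x,G_h)\beta_h(s\mid w)$. The left side of \eqref{eq:dom} is thus at most $e_h+\zeta$. Apply the emission and then the policy to the two measures in \eqref{eq:dom}. The first becomes $\PP^\pi(x_{h+1}=\cdot,G_h)\ge\PP^\pi(x_{h+1}=\cdot,G_{h+1})$. By \eqref{eq:f1}, the second becomes a measure within $\zeta$ of $\hat\PP^\pi(x_{h+1}=\cdot)$. So $e_{h+1}\le e_h+2\zeta$, which proves \eqref{eq:dom}.

The distance between two probability laws is twice the excess. Hence the true law of $(x_h,s_h)$ is within $2\esc(\pi)+4H\zeta$ of $Q_h^\pi$. Now draw $o_h$ and use \eqref{eq:f1}, or also weight by the reward and use \eqref{eq:f2}. This gives the two bounds by $\Delta$. Under a fixed strategy, $\kappa_h$ is a $[0,1]$-valued function of $(x_h,o_h)$. Each of the $2H$ expected payoffs therefore changes by at most $\Delta$. \qed

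\subsection{Proof of Theorem \ref{thm:plan}}

\noindent\textbf{Part I:} This is Proposition~\ref{prop:SI}.

\medskip\noindent\textbf{Part II:}
Let $V_k^g(c_k)$ be the value-to-go of a strategy $g$ when $\cM$ generates the increments and payoffs. Then $|V_{k+1}^g|\le\oH-k$, and
\[
J(g)-\EE V_1^g(c_1)=\sum_{k=1}^{\oH}\EE^g\big[\bar r_k+V_{k+1}^g(c_{k+1})-V_k^g(c_k)\big].
\]
By Definition~\ref{def:model}, the $k$th term is at most $\epsilon_r+(\oH-k)\epsilon_z$ in absolute value. These bounds sum to at most $\oH\epsilon_r+\oH^2\epsilon_z/2$. Backward induction maximizes $V_1^g(c_1)$ for every $c_1$, so its output loses at most twice this amount. It performs at most $\oH\max_k|\hat\cC_k|$ maximizations. Those at odd steps enumerate $m_h$, and those at even steps take polynomial time by hypothesis.

\medskip\noindent\textbf{Part III:}
Let $\beta_h$ be the true posterior for $h\le L$, and $\beta^\nu$ with uniform $\nu$ for $h>L$. Define $\hat\OO_h$ and $\hat\cR_h\in[0,1]$ so that the left sides of \eqref{eq:f1} and \eqref{eq:f2} vanish. This window system inherits case (T), (N) or (F) from $\cL$; in case (F), arbitrary choices on impossible windows are made agent by agent. Apply Lemma~\ref{lem:forget} conditionally on $(x_{h-L},s_{1:h-L})$. It shows that the system is $\zeta$-faithful with $U=\emptyset$ and $\zeta=\rho^L\sqrt S$. So Lemma~\ref{lem:compare} holds with $\Delta=5H\zeta$.

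Let $\cM$ be the exact model of the window system from Lemma~\ref{lem:exact}. Under any strategy, $(c_k,z_{k+1})$ is a function of $(x_h,o_h)$ for some $h$. Its laws in the two systems are therefore within $\Delta$, and
\[
\sum_c\PP(c)\,\big\|\PP(\cdot\mid c)-\PP^\cM_k(\cdot\mid\hat c,\sigma_k)\big\|
\le\sum_c\big\|\PP(c,\cdot)-\hat\PP(c,\cdot)\big\|+\sum_c\big|\hat\PP(c)-\PP(c)\big|\le2\Delta .
\]
The same computation with payoff-weighted laws bounds the payoff error. Thus $\cM$ is a tractable $(2\Delta,2\Delta)$-accurate model of $\cD'$. By Part II the loss is at most $8H^2\cdot2\Delta=80H^3\sqrt S\rho^L$. This is at most $\epsilon$ because $\rho\le e^{-\gamma^2/2}$. \qed

\subsection{Proof of Proposition \ref{prop:explore}}

Set
\[
\theta=\frac{\zeta}{2H^2S^2},\qquad
\eta=\frac{\zeta\theta}{8(OA^2)^L},\qquad
\zeta'=\frac{\gamma\zeta}{40\,OS}.
\]
The choice of $L$ gives $\rho^L/\sqrt\theta\le\zeta/2$. We keep a pool of policies, starting from an arbitrary one, and run $HS+1$ phases. Each phase estimates a window system and adds at most $HS$ policies to the pool. Every phase thus starts with at most $2H^2S^2$ policies. For the analysis, let $U_t$ be the set of states that no member of the current pool reaches in round $t$ with probability at least $\zeta$.

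\paragraph{Estimation.}
For each $h$, run $N$ episodes that follow a uniformly chosen member of the pool before round $h-L$ and use uniform joint actions from then on. If $h>L$, the law $\nu$ of $s_{h-L}$ in these episodes is at least $\theta$ outside $U_{h-L}$. Call a window \emph{frequent} if it occurs as $w_h$ at least $\eta N$ times. There are at most $(OA)^L$ windows, so some window is frequent.

For frequent $w$, let $\beta_h(\cdot\mid w)$ be the law of $s_h$ given $w_h=w$ in this experiment. It equals $\beta^\nu(w)$ if $h>L$, and the true posterior otherwise. Among the episodes with window $w$, let $\hat\OO_h(\cdot\mid w)$ be the empirical law of $o_h$. Let $Y(o,a)$ be the empirical mean of $A_h\,r_h\one_{\{o_h=o,\,a_h=a\}}$, where $A_h$ is the number of joint actions. In case (T), fix a joint action $a^\circ$ and replace $Y(o,a)$ by
\[
\sum_iY(o,a_i,a^\circ_{-i})-(n-1)Y(o,a^\circ),
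\]
which is additive and has the same expectation. Put $\hat\cR_h=Y/\hat\OO_h$, with $0/0=0$. Every infrequent window copies $\beta_h$, $\hat\OO_h$ and $\hat\cR_h$ from a fixed frequent one. The system emits only observations that were seen, so case (N) is also preserved.

Given the windows of the $N$ episodes, the triples $(o_h,a_h,r_h)$ are independent. By Hoeffding's inequality and a union bound, a polynomial $N$ ensures the following in all phases, with probability at least $1-\delta$: \eqref{eq:f1} and \eqref{eq:f2} hold with $\zeta'$ in place of $\zeta$, and each infrequent window has probability at most $2\eta$ in the experiment. We assume this from now on.

To check \eqref{eq:f3}, note that $\PP^\pi(G_h,w_h=w)$ is at most $A^L/\theta$ times the probability of $w$ in the experiment. The factor $1/\theta$ accounts for $s_{h-L}$, and $A^L$ for the actions. So the infrequent windows contribute at most $2\cdot(OA)^L\cdot2\eta A^L/\theta=\zeta/2$ to \eqref{eq:f3}. By Lemma~\ref{lem:forget}, the frequent ones contribute at most $\rho^L/\sqrt\theta\le\zeta/2$. The system is therefore $\zeta$-faithful outside $U$.

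\paragraph{New policies.}
Fix $h$. Let $v^\pi$ be the law of $o_h$ in the window system, and let $q^\pi$ be the marginal of $Q^\pi_h$ on $\cS$. Then
\begin{equation}\label{eq:vq}
\|v^\pi-\OO_h^\top q^\pi\|\le\zeta' .
\end{equation}
Let $\alpha=5S\zeta'$, and let $X$ consist of all the vectors $v^\pi$ and $\alpha\one_o$. Start from the matrix $B=\alpha\,\mathrm{Id}$. While $|(B^{-1}v)_j|>2$ for some $v\in X$ and some $j$, replace column $j$ of $B$ by $v$. This test maximizes linear functions of $v^\pi$, which is dynamic programming over the states $(w,o)$. By Cramer's rule, each replacement at least doubles $|\det B|$. The determinant starts at no less than $\alpha^O$ and never exceeds $1$ in absolute value. So there are at most $O\log_2(1/\alpha)$ replacements.

At the end, $\|B^{-1}v\|_\infty\le2$ for all $v\in X$. Taking $v=\alpha\one_o$ shows that $\|\lambda\|_\infty\le2\|B\lambda\|/\alpha$ for all $\lambda$. It follows that at most $S$ columns come from policies. Otherwise $S+1$ of the vectors $q^\pi$ would satisfy a linear relation $\lambda$ with $\|\lambda\|_\infty=1$, and \eqref{eq:vq} would give $\|B\lambda\|\le(S+1)\zeta'<\alpha/2$. Add these policies $\pi_j$ to the pool.

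Now take any $\pi$ and write $v^\pi=B\lambda$, so $\|\lambda\|_\infty\le2$. Put $e=q^\pi-\sum_j\lambda_jq^{\pi_j}$, summing over the policy columns. By \eqref{eq:vq},
\[
\|\OO_h^\top e\|\le2O\alpha+(2S+1)\zeta'\le13\,OS\zeta' .
\]
The total mass $t$ of $e$ satisfies $|t|\le\|\OO_h^\top e\|$. For any state $s$, the vector $e-t\one_s$ is a multiple of a difference of distributions. Assumption~\ref{ass}(a) then gives $\|e\|\le3\|\OO_h^\top e\|/\gamma\le\zeta$. Hence
\begin{equation}\label{eq:span}
q^\pi(U_h)\le2\sum_jq^{\pi_j}(U_h)+\zeta .
\end{equation}

\paragraph{A good phase.}
The sets $U_t$ only shrink, and together they have at most $HS$ elements. So in some phase the new policies do not shrink them. In that phase every new policy has $\esc(\pi_j)\le HS\zeta$. Summing \eqref{eq:dom} over $s\in U_h$, and then over $s\notin U_h$, gives for every $\pi$
\[
\PP^\pi(s_h\in U_h,\ G_h)-2H\zeta\ \le\ q^\pi(U_h)\ \le\ \esc(\pi)+2H\zeta .
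\]
Use the lower bound for $\pi$ and the upper bound for each $\pi_j$ in \eqref{eq:span}:
\[
\PP^\pi(s_h\in U_h,\ G_h)\le2S(HS+2H)\zeta+\zeta+2H\zeta\le9HS^2\zeta .
\]
If $h$ is the first round with $s_h\in U_h$, then $G_h$ holds. Summing over $h$ gives $\esc(\pi)\le9H^2S^2\zeta$. \qed

\subsection{Proof of Theorem \ref{thm:learn}}

Both parts end with the same selection step. Given $K$ strategies, run each for $CH^2\epsilon^{-2}\log(6K/\delta)$ episodes and keep the one with the best average return. By Hoeffding's inequality, it is within $\epsilon/2$ of the best of them with probability at least $1-\delta/3$.

\medskip\noindent\textbf{Part I:}
Run the phases above with $L=\hat L$ and $\zeta=\epsilon/(200H^3S^2)$. For each of the $K=HS+1$ pools and each step $k$, sample polynomially many episodes that follow the pool and then use uniform control and communication actions over the last $\hat L$ rounds and at step $k$. Tabulate the empirical law of $p_k$ given $\hat c_k$. Tabulate also the empirical law of $z_{k+1}$ and the mean of $\bar r_k$, given $\hat c_k$, $p_k$ and the action. Empty cells are filled arbitrarily. These tables define models $\cM_j$ within the stated budget.

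Solve each model by Theorem~\ref{thm:plan}(II) and apply the selection step. This gives the bound $\epsilon_0$. Since $\epsilon_0$ is expressed through the errors of the learned models, the argument does not depend on how they were estimated. It applies equally to the models of \cite{LYZ}.

\medskip\noindent\textbf{Part II:}
Consider first cases (T) and (N). Apply Proposition~\ref{prop:explore} with $\zeta=\epsilon/(200H^3S^2)$ and failure probability $\delta/3$. By Lemma~\ref{lem:compare}, one of the window systems is \emph{good}: it has $|J-\hat J|\le46H^3S^2\zeta$ for all strategies and all costs in $[0,1]$.

It remains to learn the costs. Once a message $(h,z_h^a)$ has occurred $N_1$ times, price it at the average of those $N_1$ observed costs. Until then call it \emph{new} and price it at $0$. For each window system, repeat the following: solve it with the current prices by Lemma~\ref{lem:exact}, run the resulting strategy $\hat g$ for $N_2$ episodes, and stop if no new message occurred. There are at most $HPM$ messages, so there are at most $HPMN_1+1$ repetitions.

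Take $N_1$ and $N_2$ polynomially large. With probability at least $1-\delta/3$, all the averages are within $\zeta$ of the true costs, and every final $\hat g$ sends a new message with probability at most $\zeta$. The second claim holds because a strategy that violates it passes the test with probability at most $(1-\zeta)^{N_2}$.

Let $J'$ be the value in $\cL$ under the final prices of the good system. Costs are nonnegative, so $J'\ge J-H\zeta$ for every strategy, while $J'(\hat g)\le J(\hat g)+2H\zeta$. The strategy $\hat g$ is $92H^3S^2\zeta$-optimal for $J'$. Its loss for $J$ is therefore at most $95H^3S^2\zeta\le\epsilon/2$. The selection step finishes these two cases.

In case (F), the splitting in the proof of Lemma~\ref{lem:exact} applies to $\cD'$ itself, with $\hat c_k=c_k$. So it suffices to solve the $n$ one-agent problems. Each falls under (T) and satisfies (i), (ii) and \eqref{eq:delay}. Each is also $\gamma$-observable: apply Assumption~\ref{ass}(a) to product laws that differ in one factor. These are the only properties used above.

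Learn problem $i$ while the other agents use fixed control and communication actions. They add independent noise to the observed rewards and costs. This shifts the means in each round by constants and keeps all values in $[0,1]$, so the argument above applies unchanged. Use failure probability $\delta/n$ for each problem. Use accuracy $\epsilon/(2S)$ for the at most $S$ problems with more than one state. Use accuracy $\epsilon/(2n)$ for the others, where all beliefs coincide and $L=1$ suffices. The losses add up to at most $\epsilon$. \qed

\end{document}
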